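# Pairwise Effective Resistance with Additive Error on Unweighted Graphs: Polylogarithmic Queries after Almost-Linear Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected, simple, unweighted graph $G$ with $n$ nodes and $m$ edges, an $\epsilon$-approximate pairwise effective resistance query asks for $r(s,t)$ up to an *additive* error $\epsilon$. Local algorithms answer such queries quickly only when the spectral gap is large. Random projections need no gap, but their error grows in proportion to $r(s,t)$, which can reach $n-1$.

This paper removes both limitations. For every such graph and every $n^{-O(1)}\le\epsilon\le1$, we construct in randomized time $(m+n/\epsilon)\,n^{o(1)}$ an index that, with high probability, answers every query in $O(\log^2 n)$ time. The index occupies $\tilde O(n+\epsilon^{-1}\sum_v 1/d(v))$ words, where $d(v)$ is the degree of $v$. The construction rests on a structural theorem: a nearly harmonic vector-valued function of an $n$-state Markov chain with inverse-polynomial stationary probabilities is, on average, locally close to a subspace of dimension $n^{o(1)}$. We also show that additive error $1$ requires $\Omega(n^{1/4})$-bit labels if a query may read only the labels of its two nodes.

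## 1 Introduction

Given an undirected graph $G$ whose edges are unit resistors, the *effective resistance* (ER) $r(s,t)$ is the voltage needed to drive a unit current from $s$ to $t$. It equals the commute time of the pair divided by $2m$, and it is widely used as a distance between nodes. Peng et al. [1] and Yang and Tang [2] study the *$\epsilon$-approximate pairwise effective resistance* (PER) query, which asks for $r(s,t)$ within additive error $\epsilon$. The aim is to answer such queries quickly without inverting the Laplacian or storing $n^2$ values.

The algorithms `AMC` and `GEER` of [2] precompute the spectral gap $\gamma$ and then explore the surroundings of $s$ and $t$. Their cost falls with $d=\min\{d(s),d(t)\}$ and rises polynomially with $1/\gamma$. Cui, Wei and Yang [3] recently determined the optimal number of probes for local algorithms, and the dependence on $\gamma$ is unavoidable. Without a gap, $\Omega(n)$ probes can be necessary [4].

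Fast queries on all graphs therefore need an index. The candidate discussed in [2] is the random projection (`RP`) of Spielman and Srivastava [5]. Its guarantee, however, is relative. To obtain additive error $\epsilon$, it must be run with accuracy $\epsilon/r_{\max}$, where $r_{\max}\le n-1$ is the largest resistance. The more economical indices of [6, 7, 8] assume expansion. To our knowledge, no index of near-linear size with polylogarithmic query time was known for additive error on general graphs, even for $\epsilon=1$.

**Table 1: Guarantees for additive error $\epsilon$, up to polylogarithmic factors.**

| Algorithm | Preprocessing | Index size | Query time |
|---|---|---|---|
| `AMC`, `GEER` [2] | compute $\gamma$ | none | $\gamma^{-3}(\epsilon d)^{-2}$ |
| Cui et al. [3] | compute $\gamma$ | none | $\gamma^{-4/3}\epsilon^{-2/3}$ |
| `RP` [5] | $m\,r_{\max}^2/\epsilon^2$ | $n\,r_{\max}^2/\epsilon^2$ | $r_{\max}^2/\epsilon^2$ |
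| Dwaraknath et al. [7], expanders only | $m/\epsilon$ | $n/\epsilon$ | $1$ |
| Full table | $\min\{mn,\,n^{2.38}\}$ | $n^2$ | $1$ |
| our `DYX` and `MERIT` | $(m+n/\epsilon)n^{o(1)}$ | $n+\epsilon^{-1}\sum_v 1/d(v)$ | $1$ |

**Contributions.** Our main result is the following.

**Theorem 1.1.** *Let $G$ be a connected, simple, unweighted graph, and let $n^{-O(1)}\le\epsilon\le1$. With high probability, one can build in $(m+n/\epsilon)\,n^{o(1)}$ time an index of*
$$O\Big(n+\frac{\log^6 n}{\epsilon}\sum_{v}\frac1{d(v)}\Big)$$
*words with the following property. For all pairs $s,t$ simultaneously, it returns $r'(s,t)$ with $|r'(s,t)-r(s,t)|\le\epsilon$ in $O(\log^2 n)$ time, without accessing $G$.*

Whenever $\epsilon\ge n/m$, preprocessing costs only an $n^{o(1)}$ factor more than reading the graph. Taking $\epsilon=1/n$ gives all pairwise resistances within additive error $1/n$ in $n^{2+o(1)}$ time. In more detail:

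- We propose `DYX`, an index that writes each resistance as a short signed sum of entries of one nearly sparse matrix.
- We prove that electrical flows on any unweighted graph are locally close to having low rank. This yields a compression of the graph with small *entrywise additive* error.
- We develop `MERIT`, which builds the index from a hierarchy of such compressions.
- We show that the size bound is attained, up to logarithmic factors, on a family of graphs, and that short per-node sketches cannot give additive error.

Section 2 fixes notation and tools. Sections 3 and 4 present `DYX` and `MERIT`, and Section 5 gives the lower bounds. Section 6 reviews related work and Section 7 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Let $B$ be the $m\times n$ signed incidence matrix of $G=(V,E)$, let $L=B^\top B$, and let $\nu=\sum_v 1/d(v)\in[1,n]$. In a weighted graph, the incidence row of an edge $uv$ of weight $w$ is $\sqrt w\,(\mathbf e_u-\mathbf e_v)^\top$. We write $R(i)$ for row $i$ of a matrix $R$, and set
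$$\|R\|_1=\sum_{i,j}|R(i,j)|,\qquad \|R\|_{2,1}^2=\sum_i\|R(i)\|_1^2 .$$
We write $\|\Xi\|_{\rm abs}$ for the spectral norm of the entrywise absolute value of $\Xi$. This norm is submultiplicative and is at most the Frobenius norm. The triangle inequality gives
$$\|\Xi R\|_{2,1}\le\|\Xi\|_{\rm abs}\|R\|_{2,1},\qquad \|R^\top\Xi R\|_1\le\|\Xi\|_{\rm abs}\|R\|_{2,1}^2. \tag{1}$$

The $\ell_p$ distance to a subspace $W$ is $\operatorname{dist}_p(\cdot,W)$. Running times count arithmetic operations and random draws on real numbers. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any fixed $c$. The notation $\tilde O$ hides powers of $\log n$, and each $n^{o(1)}$ is a function of $n$ known to the algorithm. We assume that $n$ exceeds a large constant.

### 2.2 Problem Definition

**Definition 2.1.** The effective resistance is $r(s,t)=(\mathbf e_s-\mathbf e_t)^\top L^\dagger(\mathbf e_s-\mathbf e_t)$. An *$\epsilon$-approximate PER index* is a data structure that, given any $s,t$, returns a value within $\epsilon$ of $r(s,t)$ without accessing $G$.

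### 2.3 Main Competitors

The closest earlier index is that of Li and Sachdeva [6]. On an expander, the columns of a suitably normalized Green's function have polylogarithmic $\ell_1$ norm, so their large entries can be stored. Dwaraknath, Karmarkar and Sidford [7] find those entries with $\ell_1$ sketches and Laplacian solves, and Yang et al. [8] give another fast construction. We use the same two ideas, thresholding and sketching. The bound on column norms already fails on a path, so we must apply them to a different matrix.

### 2.4 Tools

We use the following known results.

- **(T1) Solvers [9].** For a Laplacian $L'$ with $m'$ edges and $\xi=n^{-O(1)}$, one can w.h.p. build a linear operator lying between $(1-\xi)L'^\dagger$ and $(1+\xi)L'^\dagger$. Building and applying it take $\tilde O(m')$ time.
- **(T2) Schur complements [10].** The Schur complement $S$ of $L'$ onto $k$ nodes is a Laplacian with $S\preceq L'$. In $\tilde O(m'/\zeta^2)$ time one can w.h.p. find a Laplacian $S'$ with $\tilde O(k/\zeta^2)$ edges and $\pm(S'-S)\preceq\zeta S'$.
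- **(T3) Expander decomposition [11, Corollary 2.5].** There is $\beta=n^{o(1)}$ with the following property. Take a graph with $m'\le n^{O(1)}$ edges, nonnegative integer node weights $w\le n^{O(1)}$, and $\alpha\in(0,1]$. In $m'n^{o(1)}$ time one can partition its nodes into clusters, cutting at most $\alpha\sum_v w(v)$ edges. Every split $(U,U')$ of a cluster is crossed by at least $(\alpha/\beta)\min\{w(U),w(U')\}$ edges.
- **(T4) Linear sketches [12, 13].** For a fixed $x\in\mathbb R^k$ with $k\le n$, $O(\log n)$ random linear measurements w.h.p. give a number in $[\|x\|_1,2\|x\|_1]$. From $\tilde O(q)$ measurements one can w.h.p. compute, in $\tilde O(q)$ time, a sparse $\hat x$ with $\|\hat x-x\|_\infty\le\|x\|_1/q$.
- **(T5) Spanning trees [14].** A spanning tree whose law is within total variation distance $1/10$ of uniform can be sampled in $\tilde O(m)$ time.

## 3 A Dyadic Index

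This section presents `DYX` (**DY**adic inde**X**).

### 3.1 High-level Idea

Let $\Pi=BL^\dagger B^\top$. For any path from $s$ to $t$, the value $r(s,t)$ is a signed sum of $\Pi(e,f)$ over pairs of edges on the path. The entries of $\Pi$ have total absolute value $\tilde O(m)$, by the localization theorem of Schild, Rao and Srivastava [15]. Discarding small entries directly is unsafe, since errors add up along long paths. We therefore sum over dyadic segments of a tree tour first and discard afterwards.

We need localization in the following form. The logarithmic bound and its proof by heat-kernel entropy are due to Gurel-Gurevich, Nachmias and Sachdeva [16]. We only observe that the argument allows a second, spectrally dominated graph.

**Lemma 3.1.** *Let $L'$ be the Laplacian of a connected weighted graph on at most $n$ nodes. Let $H$ be the incidence matrix of a weighted multigraph on the same nodes, with $H^\top H\preceq cL'$. Then $\|HL'^\dagger H^\top\|_{\rm abs}\le4c\ln n$.*

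### 3.2 Algorithm

Let $v_0,\dots,v_{n-1}$ be a depth-first preorder of a spanning tree $\mathcal T$. For $i\ge1$, let $i^-$ be $i$ with its lowest nonzero bit cleared. Define
$$b_i=\mathbf e_{v_i}-\mathbf e_{v_{i^-}},\qquad M(i,j)=b_i^\top L^\dagger b_j .$$
Let $y_i\in\{0,1\}^{n-1}$ indicate the nonzero members of the sequence $i,i^-,(i^-)^-,\dots$. There are at most $h=\lceil\log_2n\rceil$ of them, and their vectors $b$ sum to $\mathbf e_{v_i}-\mathbf e_{v_0}$. Hence
$$r(v_i,v_j)=(y_i-y_j)^\top M(y_i-y_j). \tag{2}$$

Put $\epsilon_0=\epsilon/(12h^2)$, and suppose that $\hat M$ agrees with $M$ within $\epsilon_0$ in every entry. `DYX` stores the preorder, together with a perfect hash table of the entries with $|\hat M(i,j)|>2\epsilon_0$. A query evaluates Eq. (2), reading absent entries as zero.

### 3.3 Analysis

**Lemma 3.2.** *Every spanning tree gives $\|M\|_1=O(n\log^3n)$. A uniformly random spanning tree gives $\mathbb E\|M\|_1=O(\nu\log^4n)$.*

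*Correctness.* A query reads at most $4h^2$ entries, each with error at most $3\epsilon_0$. Its error is thus at most $\epsilon$.

*Complexity.* A query takes $O(\log^2n)$ time. Every stored entry has $|M(i,j)|>\epsilon_0$, so at most $\|M\|_1/\epsilon_0$ entries are stored.

## 4 The Multilevel Approach

It remains to compute $\hat M$. By Lemma 3.2, half of the rows of any $k\times k$ principal submatrix of $M$ have $\ell_1$ norm $\tilde O(n/k)$. We can recover these rows from $\tilde O(n/(k\epsilon))$ matrix-vector products and recurse on the others. But each product costs a solve on all of $G$. Near $k=\sqrt{n/\epsilon}$, this takes about $m\sqrt{n/\epsilon}$ time, as does computing the $k$ rows one by one.

This section removes the bottleneck with `MERIT` (**M**ultilevel **E**ffective **R**esistance **I**ndexing by **T**elescoping).

### 4.1 Overview of `MERIT`

We replace $G$ by models of sizes $N=k,2k,4k,\dots$. Consecutive models will differ by a matrix whose average row norm is about $n/N$. Recovering this difference takes about $1+n/(N\epsilon)$ products, each of cost about $N$. Every level therefore costs about $N+n/\epsilon$.

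A spectral sparsifier alone does not guarantee such a small difference, because its error is proportional to the energy of the flows. We correct the sparsifier so that it is exact on the few flow patterns that matter in each region of the graph.

In Sections 4.2–4.4, $X$ is an $n\times k$ matrix, $k\le n$, whose columns have the form $\mathbf e_u-\mathbf e_v$ with $u\ne v$. We set $F=BL^\dagger X$, so that the row $F(e)\in\mathbb R^k$ lists the $k$ currents through edge $e$. We never form $F$ explicitly.

### 4.2 Local Low Rank

The next theorem explains why few patterns suffice. It requires no expansion, doubling or reversibility.

**Theorem 4.1.** *There is $\kappa=2^{O(\log^{2/3}n\,\log\log n)}$ with the following property. Let $Q$ be a transition matrix on $n$ states with a stationary distribution $\mu\ge n^{-3}$. Let $\Phi$ map the states into any finite-dimensional normed space. Then there are subspaces $W_z$ of dimension at most $\kappa$ such that*
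$$\sum_{z,u}\mu(z)Q(z,u)\operatorname{dist}(\Phi(u),W_z)\le\kappa\Big(\max_u\|(\Phi-Q\Phi)(u)\|+n^{-3}\max_u\|\Phi(u)\|\Big).$$

In Euclidean space, Taylor's formula approximates a function locally by a low-dimensional one, with an error controlled by second derivatives. Theorem 4.1 plays that role here, with $I-Q$ as the second derivative.

### 4.3 Finding the Regions

The procedure `Cover` colors the edges, and expresses most rows of $F$ through a few sampled rows of the same color. It uses
$$\theta=2^{-\sqrt{\log_2n}},\qquad \eta=\lceil\kappa/\theta\rceil,\qquad \eta'=\Theta(\eta\log n),$$
and a threshold $\delta^*$ specified in Appendix A.4.

> **Algorithm 1: `Cover`.** Input: $X$, an integer $N\ge1$, and $A\subseteq E$ with $|A|>N$.
> 1. Split $A$ and $E\setminus A$ separately into edge sets called *pieces*. To do so, apply (T3) with degree weights and $\alpha=1/4$, take the edges inside each cluster as a piece, and recurse on the cut edges.
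> 2. Let $G^*$ be the bipartite graph joining each node to the pieces that touch it. Give each piece $Y\subseteq A$ weight $|Y|$, and give all other nodes of $G^*$ weight $0$.
> 3. Apply (T3) to $G^*$ with $\alpha=N/|A|$. The *color* $c(e)$ of $e\in E$ is the cluster containing its piece.
> 4. For each color $c$ occurring in $A$, draw $\eta$ independent uniform edges of that color from $A$. Let $F_c$ consist of their rows of $F$.
> 5. Draw a $k\times\eta'$ matrix $Z$ of independent standard Cauchy variables, and compute $FZ$ with $\eta'$ solves.
> 6. For each $e\in A$, find $a_e$ minimizing $\|(F(e)-a_eF_{c(e)})Z\|_2$. Call $e$ *covered* if the minimum is at most $\delta^*$.
> 7. If more than $26\theta|A|$ edges of $A$ are uncovered, restart from Line 4.

**Lemma 4.2.** *W.h.p., `Cover` stops in $mn^{o(1)}$ time and its output has two properties.*

1. *At most $N$ nodes touch more than one color, and each node touches $O(\log n)$ colors.*
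2. $\sum_{e\text{ covered}}\|F(e)-a_eF_{c(e)}\|_1^2\le n^{o(1)}k^2(1/N+n/N^2)$.

### 4.4 Compressing the Graph

> **Algorithm 2: `Compress`.** Input: $X$ and $N$.
> 1. Start with $A=E$. While $|A|>N$, run a round of `Cover` and remove the covered edges from $A$.
> 2. Make each remaining edge of $A$ its own *region*. Group the other edges by their sequence of colors over all rounds, and make each connected component of a group a region.
> 3. Call a node a *portal* if it touches several regions or its row of $X$ is nonzero.
> 4. Form a matrix $C$ with one row per edge, one block of $\eta$ columns per round, and one extra column. A covered edge has $a_e$ in the block of the round that covered it. A remaining edge has $1$ in the extra column. All other entries are zero.
> 5. For each region $\Omega$, let $S_\Omega$ be the Schur complement of its Laplacian $L_\Omega=B_\Omega^\top B_\Omega$ onto its portals. Compute $S'_\Omega$ by (T2) with $\zeta=1/(100\sqrt{\eta^*}\ln n)$, where $\eta^*$ is the number of columns of $C$. Write $\Delta_\Omega=S'_\Omega-S_\Omega$.
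> 6. Let $C_\Omega$ consist of the rows of $C$ in $\Omega$. The *test vectors* are the columns of $L_\Omega^\dagger B_\Omega^\top C_\Omega$, restricted to the portals. Let $U$ be an $S'_\Omega$-orthonormal basis of their span modulo constants, and set $P=UU^\top S'_\Omega$.
> 7. Store $\Theta_\Omega=-\Delta_\Omega P-P^\top\Delta_\Omega(I-P)$ in factored form.
> 8. Return the operator $M_N=X^\top\tilde S^\dagger X$, where $\tilde S=\sum_\Omega(S'_\Omega+\Theta_\Omega)$ and $X$ is restricted to the portals.

**Theorem 4.3.** *Let $k\le N\le m$. W.h.p., `Compress` runs in $mn^{o(1)}$ time, $M_N$ can be applied to a vector in $Nn^{o(1)}$ time, and*
$$\|M_N-X^\top L^\dagger X\|_1\le n^{o(1)}\,k^2\Big(\frac1N+\frac n{N^2}\Big).$$

### 4.5 Complete `MERIT` Algorithm and Analysis

> **Algorithm 3: `MERIT`.** Input: $G$ and $\epsilon$.
> 1. Sample $\mathcal T$ by (T5), and set $I=\{1,\dots,n-1\}$.
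> 2. Let $k=|I|$ and $X=(b_i)_{i\in I}$. Let $N_j=2^jk$, and let $J$ be the least index with $N_J>m$.
> 3. Set $M^{(j)}=\texttt{Compress}(X,N_j)$ for $j<J$, and $M^{(J)}=X^\top L^\dagger X$. Define the operators $D_0=M^{(0)}$ and $D_j=M^{(j)}-M^{(j-1)}$.
> 4. Estimate the $\ell_1$ norm of every row of every $D_j$ by (T4). Call $i\in I$ *light* if its estimate is at most $4(J+1)\sigma_j$ for all $j$, with $\sigma_j=n^{1+o(1)}/N_j$ as in Appendix A.6.
> 5. Recover the light rows of each $D_j$ by (T4) with $q_j=\lceil4(J+1)^2\sigma_j/\epsilon_0\rceil$. Their sums over $j$ define $\hat M(i,i')$, and by symmetry $\hat M(i',i)$, for light $i$ and all $i'\in I$.
> 6. Remove the light indices from $I$. If $I\ne\emptyset$, go to Line 2. Otherwise build `DYX` from $\hat M$.

Each pass removes at least half of $I$ and costs $(m+n/\epsilon)n^{o(1)}$. Running `MERIT` $O(\log n)$ times and keeping the smallest index gives Theorem 1.1.

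## 5 Lower Bounds

**Theorem 5.1.**

1. *For arbitrarily small $\epsilon$, there are families of arbitrarily large graphs with all degrees $\Theta(\epsilon^{-1/2})$ on which any $\epsilon$-approximate PER index needs $\Omega(\nu/\epsilon)$ bits in the worst case.*
2. *Suppose that a scheme labels the nodes of every connected unweighted graph with at most $n$ nodes, so that the labels of $s$ and $t$ determine $r(s,t)$ within additive error $1$. Then some label has $\Omega(n^{1/4})$ bits.*

The first part matches the size in Theorem 1.1 on these families, up to logarithmic factors. The second shows that no per-node sketch in the style of `RP` reaches additive error with polylogarithmic labels.

## 6 Additional Related Work

### 6.1 Effective Resistance

For relative error $\epsilon$, Jambulapati and Sidford [17] compute all pairs in $\tilde O(n^2/\epsilon)$ time. Chu et al. [18] estimate the resistances of all edges in $m^{1+o(1)}\epsilon^{-1.5}$ time. Goranci et al. [19] maintain relative approximations under edge insertions. Liu, Peng and Yang [20] apply localization to counting spanning trees.

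### 6.2 Low-Rank Structure and Multilevel Methods

Low-rank approximation of Green's functions is classical for elliptic operators [21]. Dimension bounds for spaces of harmonic functions are known under growth assumptions [22], and entropy is an established tool in that subject [23]. Theorem 4.1 gives up constant dimension in exchange for dropping the geometric assumptions. Its proof uses Maurey's sampling argument.

Fitting a coarse operator to test vectors is an idea from adaptive multigrid [24], and our telescoping follows multilevel Monte Carlo [25]. The analysis of Lines 4–6 of `Cover` adapts the maximum-volume argument of [26] and the Cauchy embeddings of [27].

## 7 Conclusion

On every connected simple unweighted graph, additive-error PER queries can be answered in polylogarithmic time after $(m+n/\epsilon)n^{o(1)}$ preprocessing. Neither the spectral gap nor the resistance diameter enters the bounds. The result is asymptotic: the $n^{o(1)}$ factor is large, and we report no experiments. We leave open whether that factor can be made polylogarithmic, and whether the term $n/\epsilon$ in the running time is necessary.

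## A Proofs

### A.1 Proof of Lemma 3.1

For a positive probability vector $\mu$, let $D_\mu=\operatorname{diag}(\mu)$ and $P_t=\exp(-tD_\mu^{-1}L')$. This is a transition matrix with $\mu(u)P_t(u,z)=\mu(z)P_t(z,u)$. Write $\mathcal E(f)=f^\top L'f$.

**Lemma A.1.** $\int_0^\infty\sum_z\mathcal E\big(\sqrt{P_t(\cdot,z)}\big)\,dt\le\frac14\ln n$.

*Proof.* The entropy $-\sum_{u,z}\mu(u)P_t(u,z)\ln P_t(u,z)$ lies in $[0,\ln n]$. For $t>0$, its derivative is
$$\sum_z\sum_{uv}w_{uv}\big(P_t(u,z)-P_t(v,z)\big)\big(\ln P_t(u,z)-\ln P_t(v,z)\big).$$
Apply $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$ and integrate. ∎

*Proof of Lemma 3.1.* Let $x\ge0$ be a unit vector indexed by the rows of $H$. Let $n'$ be the number of nodes, and take $\mu(v)=\frac14\sum_{e\ni v}x_e^2+\frac1{2n'}$. The rows of $H$ sum to zero, so
$$HL'^\dagger H^\top=\int_0^\infty HP_tD_\mu^{-1}H^\top dt=2\int_0^\infty(HP_t)D_\mu^{-1}(HP_t)^\top dt .$$
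Consequently,
$$x^\top|HL'^\dagger H^\top|\,x\le2\int_0^\infty\sum_z\frac1{\mu(z)}\Big(\sum_ex_e|(HP_t)(e,z)|\Big)^2dt .$$
Factor $a-b=(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)$ and apply Cauchy–Schwarz. The square is at most
$$c\,\mathcal E\big(\sqrt{P_t(\cdot,z)}\big)\cdot2\sum_{e=uv}x_e^2\big(P_t(u,z)+P_t(v,z)\big)\le8c\,\mu(z)\,\mathcal E\big(\sqrt{P_t(\cdot,z)}\big),$$
where we used $\sum_{e\ni u}x_e^2\le4\mu(u)$ and stationarity. Lemma A.1 now gives the bound $4c\ln n$. ∎

### A.2 Proof of Lemma 3.2

The vector $b_i$ is a signed sum of incidence vectors along the tree path from $v_{i^-}$ to $v_i$. This path lies in the part of the Euler tour between the first visits to those nodes. For indices with the same lowest nonzero bit, these parts of the tour are disjoint. Each tree edge is therefore on at most $2h$ paths, and
$$\|M\|_1\le4h^2\sum_{e,f\in\mathcal T}|\Pi(e,f)|. \tag{3}$$
By Lemma 3.1, the sum is at most $4n\ln n$. This proves the first claim.

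Write $r_e=\Pi(e,e)\le 1$. For a uniform tree, the transfer current theorem [28] gives $\Pr[e\in\mathcal T]=r_e$, and $\Pr[e,f\in\mathcal T]\le r_er_f$ for $e\ne f$. By Lemma 3.1, the sum in Eq. (3) has expectation at most $(1+4\ln n)\sum_er_e^2$.

Coppersmith, Feige and Shearer [29] show that the nodes of a connected simple graph can be ordered so that the resistances between consecutive nodes sum to $O(\nu)$. Fix $\rho>0$ and scan this ordering. Select the first node, and select another whenever the resistance accumulated since the last selection exceeds $\rho/16$. Since resistance is a metric, every node is within resistance $\rho/16$ of a selected node.

Put $g_v=L^{\dagger/2}\mathbf e_v$, so that $\|g_u-g_v\|_2^2=r(u,v)$. The differences of the selected vectors span a space of dimension $O(\nu/\rho)$. For an edge $e=uv$, the vector $g_u-g_v$ is within $\sqrt\rho/2$ of this space. If $r_e>\rho$, its projection onto the space thus has squared norm at least $3r_e/4$.

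Since $\sum_{uv\in E}(g_u-g_v)(g_u-g_v)^\top\preceq I$, the squared projections sum to at most the dimension. Hence $\sum_{e:r_e>\rho}r_e=O(\min\{n,\nu/\rho\})$. Integrating over $\rho\in(0,1)$ gives $\sum_er_e^2=O(\nu\log n)$, and the second claim follows. ∎

### A.3 Proof of Theorem 4.1

Replace $Q$ by $(1-n^{-3})Q+n^{-3}\mathbf 1\mu^\top$. This preserves $\mu$, shrinks no entry by more than a factor $2$, and changes $Q\Phi$ by at most $2n^{-3}\max\|\Phi\|$. We may therefore assume that all entries of $Q$, and hence of its powers, are at least $2^{-\Lambda}$, where $\Lambda=6\log_2n$.

Let $x_0,x_1,\dots$ denote the chain, and let $\mathbb E_z$ denote expectation given $x_0=z$. We need two lemmas.

**Lemma A.2.** *Fix a state $w$ and $T\ge1$, and let $p_i=\Pr[x_T=w\mid x_i]$. Then $\sum_{i<T}\mathbb E_z(p_{i+1}-2p_i)_+\le\Lambda p_0$.*

*Proof.* The sequence $(p_i)$ is a martingale in $[0,1]$. For $a\ge0$ and $b>0$ we have $a\ln(a/b)-a+b\ge(a-2b)_+\ln2$. The sum is thus at most $\mathbb E[p_T\log_2p_T]-p_0\log_2p_0\le\Lambda p_0$. ∎

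For a vector-valued function $f$, define
$$\operatorname{res}_K(f,x)=\min_{\dim W\le K}\sum_uQ(x,u)\operatorname{dist}(f(u),W),$$
$$\operatorname{Res}_K^T(f,z)=\sum_{i<T}\mathbb E_z\operatorname{res}_K(Q^{T-1-i}f,x_i).$$
By adding subspaces, $\operatorname{res}_{K+K'}(f+f',x)\le\operatorname{res}_K(f,x)+\operatorname{res}_{K'}(f',x)$. The same holds for $\operatorname{Res}$.

**Lemma A.3.** *Let $\ell\ge2$, $T=\ell^j$ and $K\ge T^2$ be integers. For every state $z$ and every function $\Psi$ into a finite-dimensional normed space,*
$$\operatorname{Res}_{jK}^T(\Psi,z)\le\ell(3\Lambda)^j\,\mathbb E_z\|\Psi(x_T)\|.$$

*Proof.* We use induction on $j$. For $j=0$, take $W=\{0\}$.

For $j\ge1$, divide time into $\ell$ blocks of length $T'=T/\ell$. Consider block $a\in\{0,\dots,\ell-1\}$, and condition on its first state $x=x_{aT'}$. Put
$$p(w)=Q^{T-aT'}(x,w),\qquad p'(y,w)=Q^{T-(a+1)T'}(y,w),$$
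$$\Psi_1(y)=\sum_w\big(p'(y,w)-2p(w)\big)_+\Psi(w),\qquad \Psi_2(y)=\sum_w\min\{p'(y,w),2p(w)\}\,\Psi(w).$$
The block contributes $\operatorname{Res}_{jK}^{T'}(\Psi_1+\Psi_2,x)$. We spend $(j-1)K$ dimensions on $\Psi_1$ and $K$ dimensions on $\Psi_2$.

*The function $\Psi_1$.* Apply Lemma A.2 to the chain $Q^{T'}$ for each $w$. It shows that the expected norms of $\Psi_1$ at the ends of the blocks sum to at most $\Lambda\,\mathbb E_z\|\Psi(x_T)\|$. By induction, the total contribution of $\Psi_1$ over all blocks is at most
$$\Lambda\cdot\ell(3\Lambda)^{j-1}\,\mathbb E_z\|\Psi(x_T)\|.$$

*The function $\Psi_2$.* Let $\omega=\sum_wp(w)\|\Psi(w)\|$. Consider step $i<T'$ of the block, from a state $u$ to a state $u'$. Put $q(y)=Q^{T'-i}(u,y)$ and $q'(u',y)=Q^{T'-i-1}(u',y)$. The vector to be approximated is
$$\sum_y\big(q'(u',y)-2q(y)\big)_+\Psi_2(y)+\sum_y\min\{q'(u',y),2q(y)\}\,\Psi_2(y). \tag{4}$$
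We approximate the first sum by zero. By Lemma A.2, this costs at most $\Lambda\sum_yQ^{T'}(x,y)\|\Psi_2(y)\|\le\Lambda\omega$ over the whole block.

The second sum in Eq. (4) equals
$$\sum_wp(w)\Psi(w)\;\mathbb E_{y\sim q}\Big[\min\Big\{\frac{q'(u',y)}{q(y)},2\Big\}\min\Big\{\frac{p'(y,w)}{p(w)},2\Big\}\Big].$$
Replace the expectation by an average over $K$ independent samples $y_1,\dots,y_K\sim q$. The resulting vector lies in the span of $\Psi_2(y_1),\dots,\Psi_2(y_K)$, which does not depend on $u'$. The averaged quantity lies in $[0,4]$, so the expected error is at most $2\omega/\sqrt K$ for every $u'$. Some choice of samples achieves this bound on average over $u'\sim Q(u,\cdot)$. Over the block, this costs at most $2T'\omega/\sqrt K\le2\omega$.

Finally, $\mathbb E\,\omega=\mathbb E_z\|\Psi(x_T)\|$ for each block. The total coefficient is therefore at most $\Lambda\ell(3\Lambda)^{j-1}+\ell(\Lambda+2)\le\ell(3\Lambda)^j$. ∎

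*Proof of Theorem 4.1.* Set
$$j=\lceil\Lambda^{1/3}\rceil,\qquad \ell=2^j,\qquad T=\ell^j,\qquad K=T^2,\qquad c=\ell(3\Lambda)^j .$$
Let $g=\max_u\|(\Phi-Q\Phi)(u)\|$, so that $\|\Phi-Q^t\Phi\|\le tg$ at every state. For $0\le l\le j$, define
$$a_l=\sum_z\mu(z)\min_{\dim W\le(j-l)jK}\ \sum_uQ^{T^l}(z,u)\operatorname{dist}(\Phi(u),W).$$

Fix $l\ge1$ and $z$, and let $W$ attain the minimum. Apply Lemma A.3 to the chain $Q^{T^{l-1}}$ and to $\Phi$, viewed in the quotient space modulo $W$. The resulting subspaces lift to subspaces of dimension at most $(j-l+1)jK$.

Each of the $T$ terms of $\operatorname{Res}$ involves a function $Q^t\Phi$ with $t\le T^l$. Replacing it by $\Phi$ costs at most $T^lg$. After averaging over $z\sim\mu$, each $x_i$ has law $\mu$, so each term is then at least $a_{l-1}$. Thus $Ta_{l-1}\le ca_l+T^{l+1}g$, that is,
$$a_{l-1}/T^{l-1}\le c\,a_l/T^l+Tg .$$
Since $a_j\le\max\|\Phi\|$ and $T^j\ge n^6$, we obtain $a_0\le c^j(jTg+n^{-6}\max\|\Phi\|)$. Both $c^jjT$ and the dimension $j^2K$ are $2^{O(\log^{2/3}n\log\log n)}$. ∎

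### A.4 Proof of Lemma 4.2

In this subsection and the next, we first treat Laplacian solves as exact. The end of A.5 accounts for solver error. The following lemma is used only in the analysis; the algorithm computes none of its objects.

**Lemma A.4.** *Let $\emptyset\ne A\subseteq E$ and $\tau\ge n^{-2}$, and put*
$$\delta^2=588\,\kappa^2\tau k^2\log_2n\,/\,(\theta^2|A|).$$
*There are a map $\chi:V\to\mathbb R^V$, subspaces $W_z\subseteq\mathbb R^k$ of dimension at most $\kappa$, and a random labeling $z(\cdot)$ of the nodes, with the following properties.*

1. *$\Pr[z(u)\ne z(v)]\le\|\chi(u)-\chi(v)\|_2$ for all $u,v$, and $\sum_{uv\in E}\|\chi(u)-\chi(v)\|_2^2\le(\ln n)/\tau$.*
2. *In expectation, at most $7\theta|A|$ edges $e=uv\in A$ have both $z(u)=z(v)$ and $\operatorname{dist}_1(F(e),W_{z(u)})>\delta$.*

*Proof.* Let $d_A$ denote degree in $A$, and set
$$\mu(v)=\frac13\Big(\frac1n+\frac{d_A(v)}{2|A|}+\frac{\|X(v)\|_1}{2k}\Big),\qquad Q=(I+\tau D_\mu^{-1}L)^{-1}=\int_0^\infty\frac{e^{-t/\tau}}\tau P_t\,dt .$$
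The transition matrix $Q$ is reversible with respect to $\mu$, and $I-Q=\tau QD_\mu^{-1}L$.

*Part 1.* Correlated sampling [30] gives a joint law of labels $z(u)\sim Q(u,\cdot)$ with $\Pr[z(u)\ne z(v)]\le\|Q(u)-Q(v)\|_1$ for all $u,v$. Take $\chi(u)=2\sqrt{Q(u,\cdot)}$. The first inequality follows from Cauchy–Schwarz. The second follows from Lemma A.1 and the joint convexity of $(\sqrt a-\sqrt b)^2$.

*Part 2, potentials.* Let $\Phi=L^\dagger X$, and measure its rows in $\ell_1$. They have norm at most $kn$. The rows of $\Phi-Q\Phi=\tau QD_\mu^{-1}X$ have norm at most $6\tau k$. Theorem 4.1 gives subspaces with
$$\sum_{z,u}\mu(z)Q(z,u)\operatorname{dist}_1(\Phi(u),W_z)\le\delta_1:=7\kappa\tau k. \tag{5}$$
Say that $u$ is *near* $z$ if $\operatorname{dist}_1(\Phi(u),W_z)\le\delta_0:=\delta_1/\theta$. We have $d_A(u)\le6|A|\mu(u)$. By reversibility and Markov's inequality, at most $6\theta|A|$ edges of $A$, in expectation, have an endpoint that is not near its own label.

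*Part 2, currents.* Let $p=1+1/\log_2n$, so that $\|a\|_p\le\|a\|_1\le2\|a\|_p$ on $\mathbb R^k$. The uniform convexity inequality of [31] gives
$$\|(1-t)a+tb\|_p^2\le(1-t)\|a\|_p^2+t\|b\|_p^2-(p-1)t(1-t)\|a-b\|_p^2 .$$
By choosing representatives of minimal norm, it also holds for the seminorm $|a|=\operatorname{dist}_p(a,W_z)$.

Define $\psi_z(a)=|a|^2$ for $|a|\le\delta_0$, and $\psi_z(a)=2\delta_0|a|-\delta_0^2$ otherwise. This function is nonnegative, convex and $2\delta_0$-Lipschitz in $\ell_1$, and it is at most $2\delta_0\operatorname{dist}_1(a,W_z)$. For a subgradient $g$ at $a$, the quantity $\psi_z(b)-\psi_z(a)-\langle g,b-a\rangle$ is nonnegative. When $|a|,|b|\le\delta_0$, letting $t\to0$ above shows that it is at least $(p-1)|a-b|^2$.

Put $f_z=\psi_z\circ\Phi$. Sum over the neighbors $v$ of $u$, and use $L\Phi=X$:
$$\frac1{4\log_2n}\sum_{\substack{v\sim u\\ u,v\text{ near }z}}\operatorname{dist}_1(F(uv),W_z)^2\le-(Lf_z)(u)+2\delta_0\|X(u)\|_1 .$$
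Multiply by $Q(u,z)$ and sum over $u$ and $z$. By reversibility and Eq. (5), the right side becomes
$$\frac1\tau\sum_z\mu(z)(Qf_z-f_z)(z)+4\delta_0k\le\frac{2\delta_0\delta_1}\tau+4\delta_0k\le\frac{3\delta_0\delta_1}\tau .$$

Now consider the edges whose endpoints have the same label and are both near it. The expected sum of their squared distances is at most $12\delta_0\delta_1(\log_2n)/\tau=\theta|A|\delta^2$. In expectation, at most $\theta|A|$ of them have distance above $\delta$. ∎

*Proof of Lemma 4.2.* The recursion in Line 1 halves the number of edges, so each node touches $O(\log n)$ pieces. Hence $G^*$ has $m^*=O(n\log n)$ edges. A node touching two colors is incident to one of the at most $N$ edges cut in Line 3. This proves the first property.

*Most edges of a color lie near one subspace.* Each piece has conductance at least $\phi=1/(4\beta)$. Define
$$\mathcal D=\theta^2\min\{N,\ N^2/(\beta^2m^*)\},\qquad \tau=\frac{4\ln n}{\phi^2\mathcal D}.$$
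Then $n^{-2}\le\tau\le n^{o(1)}(1/N+n/N^2)$. Apply Lemma A.4 with this $\tau$.

Let $d_Y$ denote degree in the piece $Y$. By Cheeger's inequality, and by averaging over a degree-weighted random node, each piece has a node $o_Y$ with
$$\sum_vd_Y(v)\|\chi(v)-\chi(o_Y)\|_2^2\le4\phi^{-2}\sum_{uv\in Y}\|\chi(u)-\chi(v)\|_2^2 .$$
The left sides sum to at most $\mathcal D$. Give $Y$ the label $z(o_Y)$. Cauchy–Schwarz yields two bounds in expectation:

- At most $\sqrt{m^*\mathcal D}\le\theta N/\beta$ edges of $G^*$ join different labels.
- At most $\sqrt{2|A|\mathcal D}\le2\theta|A|$ edges of $A$ have an endpoint labeled differently from their piece.

In each cluster $c$ of $G^*$, let $z_c$ be the label of greatest weight. Apply the expansion guarantee of (T3) to each other label class. The total weight of those classes is at most $2\beta|A|/N$ times the number of edges of $G^*$ joining different labels. In expectation this is at most $2\theta|A|$.

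Together with part 2 of Lemma A.4, these bounds let us fix a labeling for which all but $11\theta|A|$ edges $e\in A$ satisfy
$$F(e)=w_e+\xi_e,\qquad w_e\in W_{z_{c(e)}},\qquad\|\xi_e\|_1\le\delta. \tag{6}$$
This choice is independent of Lines 4 and 5.

*Most of these edges are covered.* Set $\delta'=\eta'^{3/2}\delta/\theta$ and $\delta^*=(\kappa+1)\delta'$. Each coordinate of $\xi_eZ$ is Cauchy with scale at most $\delta$, so $\Pr[\|\xi_eZ\|_2>\delta']\le\theta$. Condition on $Z$. Call $e$ *good* if Eq. (6) holds and $\|\xi_eZ\|_2\le\delta'$.

Take any list of $\eta+1$ edges of one color. Among the vectors $w_e$ of its good edges, choose a basis of their span with maximum volume. It has at most $\kappa$ members. By Cramer's rule, every other such vector is a combination of the basis with coefficients in $[-1,1]$. So at most $\kappa$ positions of the list hold a good edge that would fail Line 6 when tested against the other $\eta$ positions.

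By exchangeability, a uniform edge of $A$ of that color is good and uncovered with probability at most $\kappa/(\eta+1)\le\theta$. The expected number of uncovered edges is thus at most $13\theta|A|$. Each attempt passes Line 7 with probability at least $1/2$ and takes $mn^{o(1)}$ time.

*Covered edges have small true error.* W.h.p., all entries of $Z$ are at most $n^{c_0}$ in magnitude, for a constant $c_0$. For each set of at most $\eta+1$ rows of $F$, take an $(n^{-c_0}/2)$-net of the $\ell_1$ unit sphere of their span. Together, these nets have $n^{O(\eta)}$ points. Each point $x$ satisfies $\Pr[\|xZ\|_\infty<1]=2^{-\eta'}$.

By a union bound, w.h.p. $\|xZ\|_2\ge\|x\|_1/2$ throughout all these spans. Every covered edge then has $\|F(e)-a_eF_{c(e)}\|_1\le2\delta^*$. The sum of squares is at most $4|A|\delta^{*2}=n^{o(1)}\tau k^2$. ∎

### A.5 Proof of Theorem 4.3

*Size and time.* Each round shrinks $A$ by a factor $26\theta$, so there are $O(\sqrt{\log n})$ rounds. By Lemma 4.2, there are $\tilde O(N)$ portals. Each touches at most $O(\log n)^{O(\sqrt{\log n})}=n^{o(1)}$ color sequences. The at most $N$ remaining edges add at most $2N$ incidences between regions and portals. The total number of such incidences is thus $Nn^{o(1)}$.

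Also $\eta^*=n^{o(1)}$. Lines 6 and 7 need $O(\eta^*)$ solves in each region, for the test vectors and for $S_\Omega U$. Construction therefore takes $mn^{o(1)}$ time, and multiplication by $\tilde S$ takes $Nn^{o(1)}$ time.

Define
$$\Gamma_\Omega=\Delta_\Omega+\Theta_\Omega=(I-P)^\top\Delta_\Omega(I-P).$$
This matrix annihilates constants and test vectors. Since $I-P$ is a contraction in the $S'_\Omega$-seminorm, we have $\pm\Gamma_\Omega\preceq\zeta S'_\Omega$, and so $\pm\Theta_\Omega\preceq2\zeta S'_\Omega$.

Let $S,S',\Gamma,\Theta$ be the sums over all regions. Every non-portal touches only one region, so $S$ is the Schur complement of $L$ onto the portals. In particular, $X^\top L^\dagger X=X^\top S^\dagger X$. Moreover, $\tilde S=S+\Gamma=S'+\Theta$, and
$$\tilde S^\dagger=\sum_{i\ge0}S'^\dagger(-\Theta S'^\dagger)^i. \tag{7}$$
The series converges geometrically. With (T1), it lets us apply $M_N$ in $Nn^{o(1)}$ time.

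*Absolute norm bounds.* For the analysis, let $H_\Omega$ stack the incidence matrices of the graphs $S'_\Omega$ and $S_\Omega$, and let $H$ stack all $H_\Omega$. Then $H^\top H=S+S'\preceq3S'$, and Lemma 3.1 gives $\|HS'^\dagger H^\top\|_{\rm abs}\le12\ln n$.

Write $\Theta_\Omega=H_\Omega^\top\hat\Theta_\Omega H_\Omega$, where $\hat\Theta_\Omega=(H_\Omega^\dagger)^\top\Theta_\Omega H_\Omega^\dagger$. This matrix has rank at most $2\eta^*$ and spectral norm at most $2\zeta$. Bounding each block by its Frobenius norm, the block-diagonal matrix $\hat\Theta$ satisfies
$$\|\hat\Theta\|_{\rm abs}\le2\zeta\sqrt{2\eta^*}\le\frac1{24\ln n}.$$
Equation (7) now gives $\|H\tilde S^\dagger H^\top\|_{\rm abs}\le24\ln n$.

Finally, $S'-S=H^\top\Sigma H$ for a diagonal sign matrix $\Sigma$. Thus $\Gamma=H^\top\hat\Gamma H$, where $\hat\Gamma=\Sigma+\hat\Theta$ is block diagonal and $\|\hat\Gamma\|_{\rm abs}\le2$.

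*The error is quadratic in the residuals.* For a region of covered edges, let $K_\Omega$ stack the matrices $F_c$ of its colors, one per round, using zero for a color without samples. For a remaining edge $e$, let $K_\Omega$ have $F(e)$ in its extra row. Then the rows of $F$ in $\Omega$ are $C_\Omega K_\Omega+R_\Omega$, and Lemma 4.2 gives
$$\sum_\Omega\|R_\Omega\|_{2,1}^2\le\mathcal R:=n^{o(1)}k^2(1/N+n/N^2).$$

On the portals of $\Omega$, the potentials $S^\dagger X$ agree up to constants with $L_\Omega^\dagger B_\Omega^\top(C_\Omega K_\Omega+R_\Omega)$. The first summand consists of combinations of test vectors, which $\Gamma_\Omega$ annihilates. Let $\hat R$ stack the matrices $H_\Omega L_\Omega^\dagger B_\Omega^\top R_\Omega$, with $H_\Omega$ padded by zero columns. Then
$$\Gamma S^\dagger X=H^\top\hat\Gamma\hat R,\qquad X^\top S^\dagger\Gamma S^\dagger X=\hat R^\top\hat\Gamma\hat R .$$

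We have $H_\Omega^\top H_\Omega+B_\Omega^\top B_\Omega\preceq4L_\Omega$. Applying Lemma 3.1 to this union of graphs gives $\|H_\Omega L_\Omega^\dagger B_\Omega^\top\|_{\rm abs}\le16\ln n$. By Eq. (1), $\|\hat R\|_{2,1}^2\le(16\ln n)^2\mathcal R$.

The identity $\tilde S^\dagger-S^\dagger=-S^\dagger\Gamma S^\dagger+S^\dagger\Gamma\tilde S^\dagger\Gamma S^\dagger$ yields
$$M_N-X^\top L^\dagger X=\hat R^\top\big(-\hat\Gamma+\hat\Gamma H\tilde S^\dagger H^\top\hat\Gamma\big)\hat R .$$
By Eq. (1), its entrywise $\ell_1$ norm is $O(\mathcal R\log^3n)$, as claimed.

*Solver error.* Use the fixed linear operators of (T1) with a sufficiently small $\xi=n^{-O(1)}$. They enter in three places.

1. `Cover` works with a fixed matrix whose rows are within $\xi n^{O(1)}$ of those of $F$. Since $\delta\ge n^{-2}$, doubling $\delta$ absorbs the difference.
2. The test vectors use an approximate $L_\Omega^\dagger$. In the argument above, its error acts only on $B_\Omega^\top C_\Omega K_\Omega$. This matrix is polynomially bounded, because $F$ and $R_\Omega$ are.
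3. The product $S_\Omega U$ is approximate, and Eq. (7) is evaluated with $O(\log n)$ terms and approximate solves. The nonzero eigenvalues of the Laplacians involved lie between $n^{-O(1)}$ and $n^{O(1)}$. Taking $U$ orthogonal to the constants makes it polynomially bounded.

The implemented operator is therefore still linear, and its error bound grows by $\xi n^{O(1)}$. This is negligible, since the claimed bound is at least $n^{-2}$. ∎

### A.6 Proof of Theorem 1.1

Consider one pass of `MERIT`. Since $k\le\min\{n,N_j\}$, Theorem 4.3 gives
$$\|M^{(j)}-X^\top L^\dagger X\|_1\le n^{1+o(1)}k/N_j .$$
The matrix $X^\top L^\dagger X$ is a principal submatrix of $M$, so its entrywise $\ell_1$ norm is $\tilde O(n)$ by Lemma 3.2. Hence $\|D_j\|_1\le k\sigma_j$ for all $0\le j\le J$, for a known $\sigma_j=n^{1+o(1)}/N_j$.

*Correctness.* At each level, at most $k/(2(J+1))$ rows have norm above $2(J+1)\sigma_j$. So at least half of the indices are light, and there are $O(\log n)$ passes.

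A light row of $D_j$ has norm at most $4(J+1)\sigma_j$, so it is recovered within $\epsilon_0/(J+1)$ in every entry. Since $\sum_jD_j=X^\top L^\dagger X$, the total error is at most $\epsilon_0$. Every entry of $M$ is estimated in the first pass in which one of its two indices is light. Entries that no sketch reports are estimated as zero.

The solver error in $M^{(J)}$ is absorbed by doubling $q_j$, since $\epsilon\ge n^{-O(1)}$. The sketches are drawn independently of the operators, so a union bound covers all rows, levels and passes. By Section 3.3, all queries are then correct.

*Time.* Sketching all rows of $D_j$ takes $\tilde O(q_j)$ products, each of cost $N_jn^{o(1)}$. Decoding takes $\tilde O(kq_j)$ time. Since $k\le N_j\le2m$, the cost of level $j$, including `Compress`, is
$$\big(m+N_j(1+\sigma_j/\epsilon)\big)\,n^{o(1)}=(m+n/\epsilon)\,n^{o(1)} .$$
There are $O(\log n)$ levels in each pass.

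*Size.* By Lemma 3.2, Markov's inequality and (T5), a run has $\|M\|_1=O(\nu\log^4n)$ with probability at least $1/2$. It then stores $O(\nu\epsilon^{-1}\log^6n)$ entries. W.h.p., this happens in one of the $O(\log n)$ runs. ∎

### A.7 Proof of Theorem 5.1

Let $k\ge3$ and $d=20k$. Take any simple graph $\mathcal H$ on $k$ *hubs* in which a designated hub $o$ is isolated. Add $d$ further nodes, each adjacent to every hub.

On vectors that are supported on the hubs and sum to zero, the Laplacian acts as $dI+L_{\mathcal H}$. Put $\mathcal G=(dI+L_{\mathcal H})^{-1}$. For distinct hubs $a,b\ne o$, it follows that
$$\mathcal G(a,b)=\tfrac12\big(r(a,o)+r(b,o)-r(a,b)\big)-1/d .$$

Expand $\mathcal G=\sum_{j\ge0}(-L_{\mathcal H})^j/d^{j+1}$. Classifying walks from $a$ to $b$ by the position of their last non-loop step gives $|L_{\mathcal H}^j(a,b)|\le j(2k)^{j-1}$. Therefore
$$\big|d^2\mathcal G(a,b)-\mathbb 1_{ab\in\mathcal H}\big|\le\sum_{j\ge2}j\,10^{1-j}<\tfrac14 .$$
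So the hub resistances, known within $\epsilon=1/(6d^2)$, determine $\mathcal H$. This graph carries $\binom{k-1}2$ bits.

For the first part, chain $q$ independently chosen copies by bridges between their designated hubs. Resistances inside each copy are unchanged, all degrees are $\Theta(k)$, and $\nu\le21q$. Some index must therefore have $\Omega(qk^2)=\Omega(\nu/\epsilon)$ bits.

For the second part, take one copy and replace each edge by a path of length $6d^2$. The graph has $O(k^4)$ nodes, and additive error $1$ now determines $\mathcal H$. For some $\mathcal H$, the $k$ hub labels together have $\Omega(k^2)$ bits. One of them thus has $\Omega(k)=\Omega(n^{1/4})$ bits. ∎
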